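# The Monoculture Paradox Disappears in Large Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleinberg and Raghavan showed that adopting a shared ranking algorithm can be a dominant strategy for two competing firms and still lower the quality of their hires. They left the analysis of the many-firm game open. We analyze it for large random-utility markets and find that the paradox disappears. First, we compute the limiting payoffs and welfare loss as functions of the adoption share. The private gain from adopting has the same sign as the marginal social gain. Second, for every continuous error distribution with finite variance, an algorithm that is a dominant strategy is asymptotically welfare-optimal. With Gaussian errors, full adoption is an equilibrium only if its loss is at most $6/\pi^2+o(1)$ times the loss without the algorithm. Third, for Gaussian errors, every pure equilibrium with a non-vanishing adoption share is asymptotically optimal among all adoption shares.

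## 1 Introduction

Employers, lenders and admissions offices increasingly buy their rankings from the same vendors. A shared ranking may be more accurate than any private assessment, but its users all make the same mistakes. A good candidate whom it underrates is missed by every one of them.

Kleinberg and Raghavan (2021) turned this concern into a theorem. Two firms choose between a shared algorithm and independent private evaluators, and then hire in random order. For suitable accuracies, adoption is strictly dominant, yet both firms would be better off if neither adopted. They proved this for Mallows rankings, and for Gaussian and Laplace noise with three candidates. In their Section 4 they ask whether the effect persists with more firms, give a numerical three-firm Mallows example, and leave the formal analysis open.

Later work might suggest that the problem grows with the market. Peng and Garg (2023) show that many independent, noisy firms collectively hire almost perfectly, so that an imposed monoculture can be far worse. They do not let firms choose whether to adopt.

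We study that choice in the random-utility model of Kleinberg and Raghavan, with the number of firms proportional to the number of candidates. We prove three results.

1. **Incentives are aligned.** At every interior adoption share, a firm gains from adopting exactly when more adoption raises limiting welfare (Theorem 1).
2. **There is no paradox.** A dominant algorithm is asymptotically optimal. If its errors are symmetric, then in every sufficiently large finite market, full adoption can be an equilibrium only if it strictly improves on no adoption (Theorem 2).
3. **Gaussian equilibria are efficient.** When the algorithm is accurate enough to attract a positive share of firms, the equilibrium share converges to the unique social optimum (Theorem 3).

These statements hold for every continuous positive density of candidate values on an interval. All proofs are in Appendix A.

## 2 From individual accuracy to market accuracy

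In a large market, a candidate can be hired in two ways. The algorithm's users may reach her as they work down the shared list, or one of many private evaluators may happen to rank her first. Repeated private evaluation acts like a single score with a small Gumbel error. The market therefore hires in the order of the larger of two scores, with an offset between them set by the adoption share.

Two features of this combined error matter. Its variance determines how much value the market misallocates. Its mean among the hires made by one method determines the payoff of that method's users. Shifting hires toward the method with the smaller mean error reduces the variance, which is why private and social incentives agree.

| Object | Meaning |
|---|---|
| $L(m)$ | Value lost relative to perfect hiring when $m$ firms adopt |
| $\beta$ | Effective precision of a private choice from a large pool |
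| $\sigma_n=\beta/\theta_A$ | Algorithmic error measured on that scale |
| $Z_a$ | Combined error at adoption share $a$ |
| $V(a)$ | Variance of $Z_a$, proportional to the limiting loss |
| $\Delta(a)$ | Limiting rescaled gain from adopting |

## 3 The adoption game

There are $n$ candidates and $k$ firms, with $k/n\to\alpha\in(0,1)$. The values $x_1,\dots,x_n$ are i.i.d. on $[0,1]$ with a continuous density satisfying $0<\rho_-\le\rho\le\rho_+$. The upper quantile $q(s)$ is defined by $\Pr(x_i\ge q(s))=s$.

Each firm chooses a strategy.

- **$A$ (adopt).** Rank by the shared scores $y_i=x_i+\varepsilon_i/\theta_A$.
- **$H$ (evaluate privately).** Rank by $x_i+\xi_i/\theta_H$, with i.i.d. errors $\xi_i$ drawn independently for each firm.

The $\varepsilon_i$ are i.i.d. from a fixed continuous law with mean zero and variance one. Values, algorithmic errors and private errors are independent. The firms then move in uniformly random order, and each hires its highest-ranked remaining candidate. The accuracy $\theta_A>0$ may depend arbitrarily on $n$.

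Let $U_A(m)$ and $U_H(m)$ be the expected value of a firm's hire under each strategy when $m$ of the other firms adopt. Let $\mathrm{OPT}$ be the expected sum of the $k$ largest values. The loss $L(m)$ is $\mathrm{OPT}$ minus the expected total value hired when $m$ firms adopt.

**Definition 1.** A number $m$ of adopters is an *equilibrium* if $U_A(m-1)\ge U_H(m-1)$ when $m\ge1$, and $U_H(m)\ge U_A(m)$ when $m<k$. Adoption is *dominant* if $U_A(m)\ge U_H(m)$ for all $m<k$. The *monoculture paradox* occurs if adoption is dominant and $L(k)>L(0)$.

An equilibrium always exists: take the least $m$ with $U_H(m)\ge U_A(m)$, or $k$ if there is none.

### 3.1 When private choices are nearly logit

We use only one property of private evaluation.

**Assumption 1.** There are $\beta=\beta_n\to\infty$, with $\beta\le n^{1/4}$, and $\eta=\eta_n\to0$ such that the following holds. For all values and every pool $R$ with $|R|>n-k$, a private evaluator picks $i\in R$ with probability $p_R(x_i)$, where every difference quotient of $\log p_R$ on $[0,1]$ lies in $[(1-\eta)\beta,(1+\eta)\beta]$.

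**Proposition 1.** Assumption 1 holds in both of the following cases.

1. $\xi$ is standard Gaussian and $\theta_H>0$ is fixed. Then $\beta=\theta_H\sqrt{2\log n}$.
2. $\xi$ has density $\frac12e^{-|z|}$, and $\theta_H\to\infty$ with $\theta_H\le\frac12\log n$. Then $\beta=\theta_H$.

Assumption 1 is in force from now on. All limit statements also apply along subsequences of $n$.

## 4 Private and social incentives have the same sign

Put $\sigma_n=\beta/\theta_A$, and suppose first that $\sigma_n\to\sigma\in[0,\infty)$. Let $G$ be independent of $\varepsilon$, with the Gumbel distribution function $\exp(-e^{-z})$. The function
$$\zeta(d)=\Pr(\sigma\varepsilon+d>G)$$
is a bijection from $\mathbb R$ to $(0,1)$ with $0<\zeta'\le1$. For $0<a<1$, let $d_a=\zeta^{-1}(a)$. Define
$$Z_0=G,\qquad Z_a=\max(\sigma\varepsilon+d_a,\,G),\qquad Z_1=\sigma\varepsilon .$$
With $W_a=\mathbb EZ_a-Z_a$, set
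$$V(a)=\operatorname{Var}Z_a,\qquad \lambda(a)=\frac{\mathbb E[(W_a-1)e^{W_a}]}{\mathbb Ee^{W_a}},\qquad \Delta(a)=-\frac{\lambda(a)}a\quad(a>0).$$
Then $V(0)=\pi^2/6$ and $V(1)=\sigma^2$. We say that $\varepsilon$ has a *light lower tail* if $\mathbb Ee^{-s\varepsilon}<\infty$ for all $s>0$. This ensures that $\lambda(1)$ is finite. For $a<1$, $\lambda(a)$ is always finite.

**Theorem 1 (Alignment).** Suppose $\sigma_n\to\sigma<\infty$ and $m/k\to a\in[0,1]$.

1. The loss satisfies $\dfrac{\beta^2}{n}L(m)\to\dfrac{\rho(q(\alpha))}{2}V(a)$.
2. If $0<a<1$, or if $a=1$ and $\varepsilon$ has a light lower tail, then $\beta\,(U_A(m)-U_H(m))\to\Delta(a)$ for $m<k$.
3. $V$ is continuous on $[0,1]$, and on $(0,1)$,
$$V'(a)=-\frac{2a(1-a)}{\zeta'(d_a)}\,\Delta(a). \tag{1}$$

By (1), limiting welfare plays the role of an ordinal potential (Monderer and Shapley, 1996): it increases in whichever direction firms want to switch.

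An algorithm outside this range of accuracies attracts almost no one.

**Proposition 2.** If $\sigma_n\to\infty$, then every sequence of equilibria satisfies $m/k\to0$.

## 5 The paradox disappears

**Theorem 2 (No paradox).** Let $\theta_A$ be any sequence of accuracies.

1. If adoption is dominant, then
$$L(k)\le\min_{0\le m\le k}L(m)+o(L(0)).$$
2. If $\varepsilon$ is symmetric and full adoption is an equilibrium, then
$$\limsup_{n\to\infty}\frac{L(k)}{L(0)}\le\frac{6s_*^2}{\pi^2}<0.876,$$
where $s_*>0$ solves $s_*\tanh s_*=1$. The bound improves to $6/\pi^2$ for Gaussian $\varepsilon$ and to $4/\pi^2$ for Laplace $\varepsilon$.

In particular, for symmetric $\varepsilon$ there is an $n_0$ such that, for $n\ge n_0$, no value of $\theta_A$ produces the paradox.

For the Gaussian model of Kleinberg and Raghavan, this covers every fixed $\theta_H$. For their Laplace model, it covers every sufficiently large fixed $\theta_H$. Otherwise one could choose counterexamples with $\theta_H\to\infty$ arbitrarily slowly, contradicting Proposition 1 and the theorem.

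## 6 A sharper result: Gaussian equilibria are efficient

Theorem 2 concerns full adoption. With Gaussian algorithmic errors, partial adoption is efficient as well.

**Theorem 3 (Efficiency).** Let $\varepsilon$ be Gaussian and $\sigma_n\to\sigma<\infty$. Then $V$ has a unique minimizer $a^*$ on $[0,1]$. It is positive, and it equals $1$ exactly when $\sigma\le1$. Every sequence of equilibria $m_n$ satisfies
$$\frac{m_n}{k}\to a^*,\qquad L(m_n)=\min_mL(m)+o(L(0)),\qquad \frac{L(m_n)}{L(0)}\to\frac{V(a^*)}{V(0)}<1 .$$
If $\sigma<1$, adoption is strictly dominant for all large $n$.

The last statement shows that the constant $6/\pi^2$ in Theorem 2 is sharp.

## 7 Closed-form examples

**Gaussian errors.** Let both kinds of error be Gaussian, with $\theta_H$ fixed. Without the algorithm,
$$L(0)\sim\frac{\pi^2\rho(q(\alpha))}{24\,\theta_H^2}\cdot\frac n{\log n}.$$
Write $\theta_A=c\,\theta_H\sqrt{2\log n}$. There are three regimes.

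| Accuracy | Full adoption compared with none | Limiting equilibrium and optimum |
|---|---|---|
| $0<c<\sqrt6/\pi$ | Worse | Partial adoption |
| $\sqrt6/\pi<c<1$ | Better | Partial adoption |
| $c>1$ | Better | Full adoption |

The paradox would require full adoption to become an equilibrium before it becomes beneficial. The two thresholds come in the opposite order.

**Skewed errors.** Symmetry cannot be dropped from Theorem 2(2). If $\varepsilon+1$ is standard exponential, then $\lambda(1)=\sigma^2/(1+\sigma)-1$. At $\sigma=3/2$, Theorem 1 shows that full adoption is eventually a strict equilibrium, while $L(k)/L(0)\to27/(2\pi^2)>1$. By Theorem 2(1), adoption is not dominant here. This is a coordination failure.

## 8 Implications for evaluating shared models

Comparing universal adoption with no adoption does not show what happens when a model is offered to firms. In the first regime of the table, a mandate would lower welfare, but offering the same model raises it.

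In the limit, the relevant diagnostic is whether adopters make better hires than non-adopters at the current share. By (1), this comparison gives the sign of the marginal social return. The skewed example shows that the diagnostic is only local unless $V$ is known to be unimodal.

## 9 Related work

**The monoculture paradox.** The model and the two-firm theorem are due to Kleinberg and Raghavan (2021). Kleinberg, Sinanaj and Tardos (2026) prove a constant price-of-anarchy bound for total hired value. Under the hypotheses of Theorem 1, every profile achieves a $1-o(1)$ fraction of $\mathrm{OPT}$. Deciding whether the algorithm helps therefore requires the leading constant of the loss, which we compute.

**Large markets.** Peng and Garg (2023, 2024) study noisy evaluation in continuum matching markets, building on the cutoff description of Azevedo and Leshno (2016). That independent light-tailed errors wash out is their finding. In their models, evaluation methods are assigned to firms. Baek, Bastani and Chen (2025) study a different strategic choice, namely whom to interview given common scores.

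**Techniques.** The link between Gumbel errors and logit choice is classical (Yellott, 1977). Our construction with one exponential threshold per candidate is the device of Sellke (1983) for epidemics. The Gaussian hazard inequalities we use go back to Sampford (1953).

## 10 Limitations and scope

The results are asymptotic and give no explicit $n_0$. For Gaussian evaluators $\beta$ grows like $\sqrt{\log n}$, so convergence may be slow. We assume bounded i.i.d. values, one shared algorithm, one hire per firm and pure strategies.

We treat the random-utility model. We do not treat Mallows rankings, for which Kleinberg and Raghavan phrase their many-firm question. When $\sigma_n\to\infty$, we show that the adoption share vanishes, which excludes the paradox, but we do not determine the loss caused by the remaining adopters.

## 11 Conclusion

Shared errors can make rational adoption harmful for two firms. In large random-utility markets, the gain from adopting is a positive multiple of the derivative of welfare. A dominant algorithm is then asymptotically optimal, and a Gaussian algorithm with a positive market share is adopted at the socially optimal level.

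## Appendix A. Proofs

We repeatedly use *monotone reweighting*: multiplying a distribution's weights by a positive nondecreasing function, and renormalizing, cannot lower the mean of a nondecreasing function.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $r=\varphi/\Phi$ and $\kappa=-(\log r)'$. For a standard normal $X$,
$$\kappa(z)=z+r(z)=\mathbb E[z-X\mid X\le z]>0,\qquad \kappa'(z)=\operatorname{Var}(X\mid X\le z)>0 .$$
Thus $r$ is decreasing and strictly log-concave, and $z\le\kappa(z)\le z^++1$.

### A.1 Proof of Proposition 1

Write $\theta=\theta_H$. In the Gaussian case, candidate $i$ is picked with probability $p_R(x_i)$, where
$$p_R(x)=\int r(z-\theta x)\prod_{j\in R}\Phi(z-\theta x_j)\,dz .$$
Hence $(\log p_R)'(x)=\theta\,\mathbb E_\nu\kappa$. Here $\nu$ has density proportional to $r(w)\prod_j\Phi(w+\delta_j)$, with $\delta_j=\theta(x-x_j)\in[-\theta,\theta]$.

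The logarithmic derivative of this density is $-\kappa(w)+\sum_jr(w+\delta_j)$. It lies between the logarithmic derivatives of the densities of $M-\theta$ and $M+\theta$, where $M$ is the maximum of $|R|$ standard normals. By monotone reweighting,
$$\mathbb E\kappa(M-\theta)\le\mathbb E_\nu\kappa\le\mathbb E\kappa(M+\theta).$$
Both bounds are $(1+o(1))\sqrt{2\log n}$, uniformly for $n-k<|R|\le n$.

In the Laplace case, use the same formula for $p_R$ with the Laplace distribution function $F$, and with $r=F'/F\le1$. Now $0\le\kappa\le2$ and $\kappa(w)\to1$ as $w\to\infty$. The choice probabilities sum to one, so $p_R(x)\ge e^{-2\theta}/n\ge n^{-2}$. For fixed $K>0$,
$$\nu((-\infty,K])\le n^2\int_{-\infty}^KF(w+\theta)^{|R|}dw\le n^2(K+\theta+1)\,e^{-(|R|-1)e^{-K-\theta}/2}\to0 .$$
Therefore $\mathbb E_\nu\kappa\to1$ uniformly. ∎

### A.2 The remaining pool

Put $N=n/\beta$ and $q_t=q(t/n)$, and take $n$ large enough that $\eta\le1/4$. Let $R_t$ be the pool after $t$ hires. To compute a loss, we run all $k$ firms. To compute a payoff, we run the other $k-1$ firms and let the focal firm choose from $R_t$, with $t$ uniform on $\{0,\dots,k-1\}$.

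**Construction.** Extend each $\log p_R$ to $\mathbb R$ with slope $\beta$. Give the candidates independent standard exponential thresholds $E_i$, so that $G_i=-\log E_i$ is Gumbel. Start with $\Lambda_0\equiv0$ and $c_0=\infty$.

- At an algorithmic hire, let $c_t$ be the hired candidate's score, and leave $\Lambda$ unchanged.
- At a private hire from $R$, leave $c$ unchanged. Add to $\Lambda$ the smallest multiple of $p_R$ that makes $\Lambda(x_i)=E_i$ for some $i\in R$, and hire that candidate.

By memorylessness, the residuals $E_i-\Lambda_t(x_i)$ for $i\in R_t$ remain independent standard exponentials given the values, scores, firm order and past steps. Private hires thus have the correct law, and
$$R_t=\{i:y_i<c_t,\ E_i>\Lambda_t(x_i)\}.$$

Define $h_t$ by $\Lambda_t(h_t)=1$, with $h_t=\infty$ if $\Lambda_t\equiv0$. Both $c_t$ and $h_t$ are nonincreasing. Put
$$g_i=x_i+G_i/\beta,\qquad g_i^\pm=g_i\pm2\eta|G_i|/\beta .$$
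Positive sums preserve the slope bounds in Assumption 1. So $\log\Lambda_t(x)=\omega\beta(x-h_t)$ for some $\omega=\omega(x)\in[1-\eta,1+\eta]$, which gives
$$\{g_i^-\ge h_t\}\subseteq\{E_i\le\Lambda_t(x_i)\}\subseteq\{g_i^+\ge h_t\}. \tag{2}$$

**The good event.** Let $\mathcal E$ be the event that all of the following counts are within $n^{2/3}$ of their means:

- the number of points $(x_i,\varepsilon_i,|\varepsilon_i|,G_i,|G_i|)$ in any Boolean combination of at most eight half-spaces;
- the number of adopters in any interval of hiring positions.

The first class has bounded VC dimension $D$. The Vapnik–Chervonenkis inequality bounds the probability of a uniform deviation exceeding $n\delta$ by $8(n+1)^De^{-n\delta^2/32}$ (Devroye et al., 1996). For each interval of positions, Hoeffding's (1963) bound for sampling without replacement gives $2e^{-2n\delta^2}$. Hence $\Pr(\mathcal E^c)$ decays faster than every power of $n$, and $\mathcal E^c$ is negligible in all expectations below.

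All pathwise estimates are made on $\mathcal E$ and are uniform over it. Note that $n^{2/3}=o(N)$.

Our basic estimate is that, for an interval $I(\varepsilon,G)$, the expected number of candidates with $x_i\in I(\varepsilon_i,G_i)$ is at most $n\rho_+\mathbb E|I|$. With (2), it shows that $\{E_i\le\Lambda_t(x_i)\}$ and $\{g_i\ge h_t\}$ differ in $o(N)$ candidates.

Let $\mathcal A$ and $\mathcal H$ be the sets of algorithmic and private hires made during $(s,t]$. Up to $o(N)$ candidates,
$$\begin{aligned}\{c_t\le y<c_s,\ g<h_t\}&\subseteq\mathcal A\subseteq\{c_t\le y<c_s,\ g<h_s\},\\ \{h_t\le g<h_s,\ y<c_t\}&\subseteq\mathcal H\subseteq\{h_t\le g<h_s,\ y<c_s\}.\end{aligned}\tag{3}$$

In Lemmas 1 and 2, assume $\sigma_n\to\sigma<\infty$ and $m/k\to a$. Constants may depend on these limits.

**Lemma 1.** For all $t$, $\min(c_t,h_t)\ge q_t-C/\beta$. For $t\ge CN$, the upper bound $q_t+C/\beta$ holds for $\min(c_t,h_t)$, for $c_t$ if $a>0$, and for $h_t$ if $a<1$.

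*Proof.* Consider any of the scores $y_i$, $g_i^-$ and $\max(y_i,g_i^+)$. By the basic estimate, the number of candidates with score at least $v$ is $n\Pr(x\ge v)+O(N)$, uniformly in $v$.

At most $t$ candidates have $y_i\ge c_t$, and at most $t$ have $g_i^-\ge h_t$. At least $t$ have $\max(y_i,g_i^+)\ge\min(c_t,h_t)$. Since $q$ is Lipschitz, both bounds on the minimum follow.

Suppose $a>0$ and put $s=t-\lceil N\rceil$. By (3),
$$aN-o(N)\le N\rho_+\,\mathbb E\big(\sigma_n\varepsilon-G-\beta(c_t-h_s)\big)^+ .$$
Thus $c_t\le h_s+C/\beta$. Since also $c_t\le c_s$, the bound on $\min(c_s,h_s)$ gives the claim for $c_t$. For $a<1$, the second line of (3) gives the claim for $h_t$ in the same way. ∎

At a given time $t$, write $u_i=\beta(x_i-q_t)$. Let $Z_{a,i}$ and $W_{a,i}$ be the copies of $Z_a$ and $W_a$ built from $(\varepsilon_i,G_i)$.

**Lemma 2.** If $t/n\to\tau\in(0,\alpha]$, then $R_t$ and $\{i:u_i<W_{a,i}\}$ differ in $o(N)$ candidates.

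*Proof.* Put $\bar\rho=\rho(q(\tau))$. We first show that, up to $o(N)$ candidates,
$$R_t=\{u_i+Z_{a,i}<b\}\quad\text{for some } b=O(1). \tag{4}$$

*Case $0<a<1$.* Let $o_s=\beta(h_s-c_s)$ be the offset between the cutoffs. By Lemma 1, $|o_s|\le C$ for $s\ge CN$. For $c,h=q_t+O(1/\beta)$ and $d=\beta(h-c)$, dominated convergence gives
$$\begin{aligned}\#\{y\ge c,\ g<h\}&=N\bar\rho\,\mathbb E(\sigma\varepsilon+d-G)^++o(N),\\ \#\{y<c,\ g\ge h\}&=N\bar\rho\,\mathbb E(G-\sigma\varepsilon-d)^++o(N).\end{aligned}$$
The two expectations have derivatives $\zeta(d)$ and $-(1-\zeta(d))$.

Fix $\delta\in(0,1)$, and take a window $(s,s']$ of length $\lceil\delta N\rceil$ within $O(N)$ steps of $t$. Put $P=\beta(c_s-c_{s'})$ and $Q=\beta(h_s-h_{s'})$. Both lie in $[0,C]$. By (3), with additive errors $o(1)$,
$$\bar\rho\,\zeta(o_s-Q)P\le a\delta\le\bar\rho\,\zeta(o_s+P)P,$$
$$\bar\rho\,(1-\zeta(o_s+P))Q\le(1-a)\delta\le\bar\rho\,(1-\zeta(o_s-Q))Q .$$
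The function $\zeta$ is Lipschitz, and it is bounded away from $0$ and $1$ on compact sets. Hence $P,Q=O(\delta)+o(1)$, and
$$o_{s'}-o_s=P-Q=\frac{\delta}{\bar\rho}\cdot\frac{a-\zeta(o_s)}{\zeta(o_s)(1-\zeta(o_s))}+O(\delta^2)+o(1).$$

Given $e>0$, choose $\delta$ so small that two things hold for large $n$. Every window changes the offset by at most $e$. Whenever $|o_s-d_a|\ge e$, the window moves it toward $d_a$ by at least $\delta^2$. Applying this to $O(\delta^{-2})$ consecutive windows ending at $t$ gives $|o_t-d_a|\le2e$. Thus $o_t\to d_a$, and the basic estimate gives (4) with $b=\beta(h_t-q_t)$.

*Case $a=1$.* The set $\{y_i<c_t\}\setminus R_t$ consists of private hires. For fixed $M$, only $o(N)$ private hires occur in the last $\lceil MN\rceil$ steps. By Lemma 1, each earlier member of this set satisfies
$$g_i^+\ge q_t+(M/\rho_+-C)/\beta,\qquad y_i<q_t+C/\beta .$$
The number of such candidates is at most
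$$N\rho_+\mathbb E\big(2|G|+\sigma_n|\varepsilon|+2C-M/\rho_+\big)^++o(N).$$
Letting $M\to\infty$ gives (4) with $b=\beta(c_t-q_t)$.

*Case $a=0$.* Apply the same argument to $\{E_i>\Lambda_t(x_i)\}\setminus R_t$, which consists of algorithmic hires. This gives (4) with $b=\beta(h_t-q_t)$.

Finally, exactly $t$ candidates have been hired. Counting the complement of (4) gives
$$t=t+N\bar\rho\,(\mathbb EZ_a-b)+o(N),$$
so $b\to\mathbb EZ_a$. ∎

Put $S_a(u)=\Pr(W_a>u)$. Suppose $\psi$ has bounded variation and is integrable on $(-\infty,0]$. Then
$$\frac1N\sum_{i\in R_t}\psi(u_i)\to\bar\rho\int\psi(u)S_a(u)\,du. \tag{5}$$
Indeed, Lemma 2 lets us sum over $\{u_i<W_{a,i}\}$ instead. On $\mathcal E$, integration by parts puts that sum within $O(n^{2/3})$ of its mean. The mean divided by $N$ converges by dominated convergence.

### A.3 Payoffs

Define $\ell_A(m)=\beta(U_A(m)-\mathrm{OPT}/k)$, and define $\ell_H(m)$ likewise. Adding the firms' payoffs gives
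$$m\,\ell_A(m-1)+(k-m)\,\ell_H(m)=-\beta L(m), \tag{6}$$
where a term with coefficient zero is omitted.

Also $\mathrm{OPT}/k=k^{-1}\sum_{t<k}q_t+O(n^{-1/3})$. Up to $o(1)$, each $\ell$ is therefore the average over $t$ of the expected $u_i$ of the focal firm's hire.

For $K\ge1$, let
$$\lambda_K(a)=\frac{\int(u\wedge K)e^{u\wedge K}S_a(u)\,du}{\int e^{u\wedge K}S_a(u)\,du}.$$

**Lemma 3.**

1. $\ell_H(m)\ge-C$, uniformly in $m$ and $\theta_A$.
2. If $\sigma_n\to\sigma<\infty$ and $m/k\to a$, then $\liminf\ell_H(m)\ge\lambda_K(a)$ for every $K\ge1$.
3. If in addition $a<1$ or $\varepsilon$ has a light lower tail, then $\ell_H(m)\to\lambda(a)$.

*Proof.* A private evaluator chooses from $R_t$ with weights $w(u_i)$, where $w$ is increasing and $|\log w(u)-u|\le\eta|u|$. Let $\mu_t$ be the mean of $u_i$ under these weights. Let $\mu_t^K$ be the mean of $u_i\wedge K$ under the weights $w(u_i\wedge K)$. By monotone reweighting, $\mu_t\ge\mu_t^K$.

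At least $t+\rho_-N/2$ candidates have $u_i\ge-1$, and only $t$ have been hired. Also $(1+|u|)w(u)\le C_Ke^{u/2}$ for $u\le K$. So for every $t$, $m$ and $\theta_A$,
$$\#\{i\in R_t:u_i\ge-1\}\ge\rho_-N/2,\qquad \sum_{u_i\le K}(1+|u_i|)w(u_i)\le C_KN. \tag{7}$$
The first bound shows that the total weights defining $\mu_t$ and $\mu_t^K$ are at least a constant times $N$. The second, with $K=0$, bounds the negative parts of their numerators by $CN$. Hence $-C\le\mu_t^K\le K$, which proves (1).

For $u\le K$, we have $(1+|u|)\,|w(u)-e^u|\le C_K\eta e^{u/2}$. So (5) gives $\mu_t^K\to\lambda_K(a)$ at $t=\lfloor\tau n\rfloor$, for each $\tau\in(0,\alpha)$. Bounded convergence in $\tau$ proves (2).

For (3), Lemma 1 and (2) show that every $i\in R_t$ has $u_i\le B_i$, where
$$B_i=\begin{cases}C+2\max(-G_i,0),&a<1,\\ C+C\max(-\varepsilon_i,0),&a=1.\end{cases}$$
For $t=O(N)$, this holds simply because $x_i\le1$. In both cases $B_i$ has all exponential moments. Put $T=\sum_{K<u_i\le B_i}u_ie^{2u_i}$. Truncation changes the numerator and denominator by at most $T$ each, so $0\le\mu_t-\mu_t^K\le CT/N$. Moreover,
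$$\frac{\mathbb ET}{N}\le\rho_+\int_K^\infty ue^{2u}\Pr(B_i\ge u)\,du,$$
which tends to zero as $K\to\infty$, uniformly in $t$ and $n$. Finally, by Fubini's theorem,
$$\lambda_K(a)\to\frac{\int ue^uS_a(u)\,du}{\int e^uS_a(u)\,du}=\lambda(a). \qquad∎ \tag{8}$$

### A.4 Proof of Theorem 1

*Part 1.* Define
$$\Psi(v)=\sum_{i\in R_k}(x_i-v)^++\sum_{i\notin R_k}(v-x_i)^+ .$$
The realized loss is $\Psi(x_{(k)})$, where $x_{(k)}$ is the $k$-th largest value. Since $\Psi'(v)=k-\#\{x_i>v\}$ almost everywhere, replacing $x_{(k)}$ by $q_k$ changes $\Psi$ by $O(n^{-1/3}\cdot n^{2/3})=o(n/\beta^2)$.

Now $\beta^2\Psi(q_k)/n=N^{-1}\sum|u_i|$, where the sum runs over remaining candidates with $u_i>0$ and hired candidates with $u_i<0$. By Lemma 1 and (2), each such candidate satisfies
$$|u_i|\le B_i':=C(1+|\varepsilon_i|+|G_i|).$$
The terms with $|u_i|>K$ therefore contribute at most $\rho_+\mathbb E(B_i'^2-K^2)^+$ in expectation, which vanishes as $K\to\infty$. By Lemma 2, the remaining terms converge to
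$$\rho(q(\alpha))\Big[\int_0^KuS_a(u)\,du+\int_{-K}^0|u|(1-S_a(u))\,du\Big].$$
As $K\to\infty$, the bracket tends to $\mathbb EW_a^2/2=V(a)/2$.

*Part 2.* By Part 1, $\beta L(m+1)/k\to0$. Lemma 3 and (6), applied at $m+1$, give
$$\ell_H(m)\to\lambda(a),\qquad \ell_A(m)\to-\frac{1-a}{a}\lambda(a).$$
The difference $\ell_A-\ell_H$ tends to $-\lambda(a)/a$.

*Part 3.* Write $Z=\max(\sigma\varepsilon+d,G)$, with mean $\mu$ and distribution function $F$, and put $a=\zeta(d)$. Let $\mathsf A$ be the event $\{\sigma\varepsilon+d>G\}$.

On $\mathsf A^c$, the variable $Z$ has sub-density $e^{-z}F(z)$. Also $S_a(u)=F(\mu-u)$ almost everywhere. Substituting $z=\mu-u$ in (8) gives
$$\lambda(a)=\mu-\mathbb E[Z\mid\mathsf A^c].$$
The variable $Z$ is $1$-Lipschitz in $d$, with derivative $\mathbf 1_{\mathsf A}$ almost surely. Hence
$$\partial_d\operatorname{Var}Z=2\,\mathbb E[(Z-\mu)\mathbf 1_{\mathsf A}]=-2\,\mathbb E[(Z-\mu)\mathbf 1_{\mathsf A^c}]=2(1-a)\lambda(a). \tag{9}$$
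This is (1). Continuity at the endpoints holds because, in $L^2$, $Z\to G$ as $d\to-\infty$ and $Z-d\to\sigma\varepsilon$ as $d\to\infty$. ∎

### A.5 Proof of Proposition 2

Suppose $\sigma_n\to\infty$ and $m/k\to a>0$. By (6) and Lemma 3(1), $\ell_A(m-1)$ is bounded above. It suffices to show that $\ell_H(m-1)\to\infty$, since an adopter then gains by switching.

Let $D_t=\#\{i\in R_t:x_i>q_t\}$. Up to $o(N)$, this is also the number of hired candidates with $x_i\le q_t$. Fix $M$, and put $T=4M/a$. We claim that for large $n$,
$$\max(D_s,D_t)>MN\quad\text{whenever } t=s+\lceil TN\rceil<k. \tag{10}$$

Suppose not. Then at least $(aT-2M-o(1))N$ algorithmic hires during $(s,t]$ have values in $(q_t,q_s]$. Each has $\varepsilon_i\ge e:=\theta_A(c_t-q_s)$. The number of candidates with these two properties is $TN\Pr(\varepsilon\ge e)+o(N)$, so $\Pr(\varepsilon\ge e)\ge a/4$.

The distribution function of $\varepsilon$ is uniformly continuous. So there is a $\delta>0$, depending only on $a$ and that law, with $\Pr(\varepsilon\ge e+\delta)\ge a/8$. Every candidate with $\varepsilon_i\ge e+\delta$ and $x_i\ge q_s-\delta/\theta_A$ has $y_i\ge c_t$, and has therefore been hired. It follows that
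$$D_t\ge\frac{a\rho_-n}{8}\min\Big(\frac{\delta\sigma_n}{\beta}-(q_s-q_t),\ q_t\Big)-o(N).$$
Since $q_s-q_t=O(1/\beta)$ and $q_t$ is bounded away from zero, $D_t/N\to\infty$. This contradiction proves (10).

By (10), $D_t>MN$ for at least a third of all times $t$. At those times, at least $(M-\rho_+K-1)N$ remaining candidates have $u_i>K$. If $M$ is large in terms of $K$, then (7) gives $\mu_t^K\ge K/2$. At all other times, $\mu_t^K\ge-C$. Thus $\liminf\ell_H(m-1)\ge K/6-C$ for every $K$. ∎

### A.6 Proof of Theorem 2

In both parts, full adoption is an equilibrium. By Proposition 2, $\sigma_n$ is bounded, so it suffices to consider subsequences with $\sigma_n\to\sigma$.

*Part 1.* Dominance and Theorem 1(2) give $\Delta\ge0$ on $(0,1)$. By (1) and continuity, $V(1)=\min_{[0,1]}V$. Choose minimizers $m_n$ of $L$, and pass to a further subsequence on which $m_n/k$ converges. Theorem 1(1) gives $L(k)-L(m_n)\le o(n/\beta^2)$, while $L(0)$ has order $n/\beta^2$.

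*Part 2.* By the equilibrium condition and (6), $\ell_H(k-1)\le\ell_A(k-1)\le0$. Lemma 3(2) gives $\lambda_K(1)\le0$ for all $K$. Monotone convergence in its numerator yields
$$\mathbb E[(W-1)e^W]\le0,\qquad W=-\sigma\varepsilon. \tag{11}$$
By symmetry, the left side equals $\mathbb E\chi(W^2)$, where
$$\chi(v)=\sqrt v\sinh\sqrt v-\cosh\sqrt v=-1+\sum_{j\ge1}\frac{2j-1}{(2j)!}v^j .$$
This function is convex on $[0,\infty)$. Jensen's inequality gives $\chi(\sigma^2)\le0$, that is, $\sigma\le s_*<1.2$. By Theorem 1(1), $L(k)/L(0)\to6\sigma^2/\pi^2$, which proves the general bound.

For Gaussian errors, (11) reads $(\sigma^2-1)e^{\sigma^2/2}\le0$, so $\sigma^2\le1$. For Laplace errors, it requires $\sigma^2<2$ and $\sigma^2/(1-\sigma^2/2)\le1$, so $\sigma^2\le2/3$.

If the paradox occurred for arbitrarily large $n$, the corresponding sequence of accuracies would contradict Part 2. ∎

### A.7 Proof of Theorem 3

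We keep the notation $Z,\mu,F,\mathsf A$ from Section A.4 and write $v(d)=\operatorname{Var}Z$.

**Step 1: for $\sigma>0$, every critical point of $v$ has $v''>0$.** Put $r_A(z)=r((z-d)/\sigma)/\sigma$. Then $Z$ has density $(r_A(z)+e^{-z})F(z)$, and
$$p(z):=\Pr(\mathsf A\mid Z=z)=\frac{e^zr_A(z)}{1+e^zr_A(z)} .$$
The function $z+\log r_A(z)$ is strictly concave and tends to $-\infty$ at both ends. The map $s\mapsto\log(e^s/(1+e^s))$ is concave and strictly increasing. So $p$ is strictly log-concave and tends to zero at both ends.

By (9), $v'=-2\int(z-\mu)e^{-z}F(z)\,dz$. We also have $\partial_d\mu=a$, $\partial_dF=-r_AF$, and $\int e^{-z}F=\mathbb Ee^{-Z}=1-a$. With $Y=Z-\mu$, differentiation gives
$$\tfrac12v''=a(1-a)+\mathbb E[Ye^{-Z}p(Z)].$$
At a critical point, $0=\int(z-\mu)e^{-z}F=\mathbb E[(Y+1)e^{-Z}]$, so $\mathbb E[Ye^{-Z}]=-(1-a)$. Writing $f(y)=ye^{-y}$, we obtain
$$\tfrac12v''=e^{-\mu}\,\mathbb E[f(Y)(p(Z)-a)]. \tag{12}$$
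At the same point, (9) gives
$$\mathbb E[p(Z)-a]=\mathbb E[Y(p(Z)-a)]=0. \tag{13}$$

By (13), $\mathbb E[Z\mid\mathsf A]=\mu$. The law of $Z$ given $\mathsf A$ has density $p/a$ relative to the law of $Z$. Jensen's inequality and nonnegativity of relative entropy give
$$\log\frac{p(\mu)}a>\mathbb E\Big[\log\frac{p(Z)}a\ \Big|\ \mathsf A\Big]\ge0 .$$
Hence $p(\mu+y)-a$ is positive on an interval $(y_1,y_2)$ with $y_1<0<y_2$, and negative outside its closure.

Let $l$ be the affine function agreeing with $f$ at $y_1$ and $y_2$. Its slope is positive, because $f(y_1)<0<f(y_2)$. The derivative $f'$ decreases strictly from $\infty$ to $0$ on $(-\infty,1]$ and is negative afterwards. So $f-l$ first increases and then decreases, and it has the same sign as $p(\mu+y)-a$. By (13), we may replace $f$ by $f-l$ in (12). This shows $v''>0$.

**Step 2: the minimizer.** Let $\sigma>0$. By Step 1, $v'$ has at most one zero, and it changes from negative to positive there. By (9), the same is true of $\lambda$ on $(0,1)$.

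Given $\mathsf A$, the density of $Z$ is proportional to
$$\exp\big(zd/\sigma^2-z^2/(2\sigma^2)-e^{-z}\big).$$
This is an exponential tilt of a fixed measure whose support is unbounded below. Hence $\mathbb E[Z\mid\mathsf A]\to-\infty$ as $d\to-\infty$, while $\mu\to\mathbb EG$. So $\lambda(a)<0$ for small $a>0$. As $a\to1$, dominated convergence gives $\lambda(a)\to\lambda(1)=\sigma^2-1$. There are three cases.

- If $\sigma>1$, then $\lambda$ has exactly one zero $a^*\in(0,1)$, which is the unique minimizer of $V$.
- If $0<\sigma<1$, then $\lambda<0$ on $(0,1]$, so $a^*=1$.
- If $\sigma=1$, continuity in $\sigma$ at fixed $d$ gives $v'\le0$. Step 1 then excludes zeros, so $a^*=1$.

For $\sigma=0$, we have $\mathbb E[Z\mid\mathsf A]=d<\mu$ and $\lambda(1)=-1$. Again $\lambda<0$ on $(0,1]$ and $a^*=1$.

**Step 3: adoption is strictly profitable when $m/k\to0$.** Here $S_0(u)=\exp(-e^{u-\gamma})$, where $\gamma=\mathbb EG$ is Euler's constant. Thus
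$$\frac{\int ue^{ju}S_0(u)\,du}{\int e^{ju}S_0(u)\,du}=\gamma+\frac{\Gamma'(j)}{\Gamma(j)},$$
which equals $0$ for $j=1$ and $1$ for $j=2$. Lemma 3 gives $\ell_H(m)\to0$. We show that $\liminf\ell_A(m)\ge1$.

Condition on the values, the thresholds, the firm order, and the identities and scores of earlier algorithmic hires. The scores in $R_t$ are then independent Gaussians conditioned to lie below $c_t$. Condition also on their maximum, written as $q_t+b/\beta$. An adopter now hires $i\in R_t$ with probability proportional to $r((b-u_i)/\sigma_n)$.

The logarithmic derivative of this weight in $u$ is positive and at least $(b-u)/\sigma_n^2$. So whenever $K\le b-2\sigma_n^2$, monotone reweighting bounds the adopter's conditional mean of $u_i$ from below by
$$\nu_t^K=\frac{\sum_{i\in R_t}(u_i\wedge K)e^{2(u_i\wedge K)}}{\sum_{i\in R_t}e^{2(u_i\wedge K)}} .$$

At most $t$ scores exceed the remaining maximum, so $b\ge-C$ on $\mathcal E$, as in Lemma 1. Take a fixed negative $K$ with $K\le-C-2\sigma_n^2$ for all large $n$. The estimates in (7) then bound $\nu_t^K$ below by a constant, uniformly in $t$.

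Now let $t/n\to\tau>0$. For every fixed $K'$, Lemma 2 shows that the pool eventually contains candidates with $u_i>K'$ and $\varepsilon_i>0$. Hence $b\to\infty$, and every fixed $K$ is eventually admissible. By (5),
$$\lim_{K\to\infty}\lim_{n\to\infty}\nu_t^K=1 .$$
Fatou's lemma gives $\liminf\ell_A(m)\ge1$.

**Step 4: equilibria.** Let $a$ be a limit point of $m_n/k$. Step 3 excludes $a=0$. If $0<a<1$, the two equilibrium inequalities and Theorem 1(2) give $\lambda(a)=0$, so $a=a^*$. If $a=1$, the adopters' inequality gives $\lambda(1)\le0$, so $\sigma\le1$ and $a^*=1$. Thus $m_n/k\to a^*$, and the statements about the loss follow from Theorem 1(1).

Finally, suppose $\sigma<1$ and that $U_A(m_n)\le U_H(m_n)$ along some sequence. Pass to a subsequence with $m_n/k\to a$. The case $a=0$ contradicts Step 3, and the case $a>0$ contradicts $\Delta(a)>0$. Adoption is therefore strictly dominant for all large $n$. ∎
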